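\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathcal Z}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\Len}{\mathcal L}
\newcommand{\Neg}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\hg}{\hat\gamma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dv}{div}

\title{Wide ReLU Networks with Unpenalized Biases\\ Anneal Themselves and Select the Most Curved Solution}
\author{Claude}
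\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide two-layer ReLU networks are known to learn piecewise linear functions when the gradient noise vanishes and all parameters are penalized. Weight decay, however, usually spares the biases. There is then no Gibbs distribution to converge to, and the objective can have infinitely many minimizers. We determine the outcome of training in this case, for the mean-field Langevin dynamics of a network with a least-squares skip connection, in any input dimension. At every \emph{fixed} noise level, the predictor attains the exact minimum of the noiseless objective, at rate $t^{-1/4}$. Among all minimizers, it selects those that maximize the integral of the square root of the curvature. In dimension one the limit is unique, depends on neither the noise level nor the initialization, and is piecewise linear only if no other minimizer exists. The cause is an evaporation of neurons away from the data, for which we obtain exact asymptotics.
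\end{abstract}

\section{Introduction}

A trained network is one of many that fit the data, and a central task of the theory is to say which one. For two-layer ReLU networks in the mean-field regime, Shevchenko, Kungurtsev and Mondelli \cite{SKM} gave an answer in dimension one. As the noise injected into stochastic gradient descent vanishes, the predictor becomes piecewise linear, with at most three knots per interval between inputs. Liang, Jacobs and Mont\'ufar \cite{LJM} recently obtained piecewise linearity in every dimension. Both works penalize all the parameters, and both read their result off the Gibbs distribution to which training converges.

The usual form of weight decay does not penalize the biases \cite[Section 7.1]{GBC}. This is also the form that underlies the function-space theory of ReLU networks \cite{SESS,OWSS,PN}. It is suggested in \cite{SKM} that the bias penalty may be responsible for the behavior found there. Removing it creates two difficulties. The Gibbs weight is no longer integrable, so the standard convergence theory does not apply. Moreover, already in dimension one, the objective can have infinitely many minimizers, some piecewise linear and some smooth. We therefore ask:

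\begin{center}
\begin{minipage}{0.85\textwidth}
\emph{Does noisy training converge when the biases are free? If so, which minimizer does it choose? Is the noise really biased towards simple functions?}
\end{minipage}
\end{center}

We study noisy gradient descent in continuous time and at infinite width. The activation is the ReLU itself, with no smoothing or truncation. As is common in the function-space theory, the network has an unpenalized affine skip connection, which we keep at its least-squares value.

\begin{theorem*}[Informal]
Fix any noise level and any weight decay. As $t\to\infty$, the predictor approaches the set of global minimizers of the noiseless objective. Each of its limit points is, up to an affine term, a finite sum of ridge functions $\sum_kg_k(u_k\cdot x)$, and it \textbf{maximizes}
\[
S=\sum_k\int|g_k''(\xi)|^{1/2}\dd\xi
\]
among all global minimizers. The fraction of neurons that remain nonlinear near the data is $(cS+o(1))\,t^{-1/4}$, with an explicit constant $c$.
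\end{theorem*}

Two features deserve comment. First, no annealing is needed. The biases diffuse to infinity, a vanishing fraction of increasingly large neurons carries the predictor, and these neurons feel the noise less and less.

Second, knots contribute nothing to $S$. For a smooth function on an interval, the number of linear pieces needed to reach uniform error $\epsilon$ is asymptotic to $S/(4\sqrt\epsilon)$ \cite{FSB}. In this sense the noise selects the minimizer that is \emph{hardest} to approximate by a piecewise linear function.

\textbf{Organization of the paper.} Section \ref{sec:rel} surveys earlier work and Section \ref{sec:pre} sets up the problem. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:ex} solves an example, Section \ref{sec:comp} compares with the closest results, and Section \ref{sec:con} discusses limitations. Four technical lemmas are proved in Appendix \ref{app}.

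\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $B_K$ for the centered ball of radius $K$. Measures are identified with their densities, $p_\#$ denotes push-forward, and $\KL$ is relative entropy. Positive constants $c,C$ may change from line to line. They may depend on all the fixed parameters of the problem, but not on time.

\section{Related Work}\label{sec:rel}

The mean-field description of two-layer networks goes back to \cite{MMN,CB}, among others. For noiseless training, \cite{CB,Woj} prove global optimality under the assumption that the dynamics converges in a suitable sense. With noise and a confining penalty, the dynamics converges to a Gibbs distribution \cite{MMN,NWS,Chi}, which is biased by the temperature. Logarithmic annealing removes this bias at rate $\log\log t/\log t$ \cite{Chi}. Obstacles to applying this theory to homogeneous parameterizations are described in \cite{WMC}.

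With free biases, weight decay penalizes the total variation of $f'$ in dimension one \cite{SESS}, and a Radon-domain analogue in general \cite{OWSS,PN}. The univariate solution set is described in \cite{DDUF,Han}. With penalized biases, minimizers are finite networks \cite{dDB}, and the univariate minimum norm interpolant with a skip connection is unique \cite{BF}. These results concern the objective and not the dynamics. Finally, \cite{PLSO} shows that, at finite width and as all penalties vanish, entropy favors inactive neurons.

\section{Preliminaries}\label{sec:pre}

\subsection{Mean-field Dynamics}

Let $(x_i,y_i)_{i\le M}$ be data in $\R^d\times\R$ whose inputs affinely span $\R^d$. A neuron is $\theta=(a,w,b)\in\R^D$ with $D=d+2$, and we write $v=(a,w)$. A distribution $\rho$ of neurons defines the predictor
\[
f_\rho(x)=\int a(w\cdot x+b)_+\dd\rho+(\text{affine part}),
\]
where the affine part minimizes the risk $R(f)=\frac1{2M}\sum_i(f(x_i)-y_i)^2$. The training objective is $R(f_\rho)+\frac\lambda2\int|v|^2\dd\rho$.

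Let $\Pi$ be the orthogonal projection of $\R^M$ whose kernel consists of the affine functions evaluated at the inputs. For $r$ in the range of $\Pi$, set
\[
\Phi(\theta)=\Pi\big(a(w\cdot x_i+b)_+\big)_{i\le M},\qquad
\Psi_r(\theta)=r\cdot\Phi(\theta)+\tfrac12|v|^2 .
\]
Both functions are positively $2$-homogeneous. They are invariant under $(w,b)\mapsto(-w,-b)$, because $\xi_+-(-\xi)_+=\xi$. We set $\nabla\Phi=0$ on the null set where it is undefined. The scaled residual $r(\rho)=(f_\rho(x_i)-y_i)_{i\le M}/(M\lambda)$ lies in the range of $\Pi$.

Noisy gradient descent on $N$ neurons, at inverse temperature $\beta$, is
\begin{equation}\label{eq:sde}
\mathrm d\theta^j_t=-\lambda\nabla\Psi_{r(\rho^N_t)}(\theta^j_t)\dd t+\sqrt{2/\beta}\dd W^j_t,\qquad
\rho^N_t=\frac1N\sum_{j\le N}\delta_{\theta^j_t},
\end{equation}
with independent Brownian motions $W^j$ and i.i.d.\ initial values of law $\rho_0$. As $N\to\infty$, the law $\rho_t$ of a neuron solves
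\begin{equation}\label{eq:pde}
\partial_t\rho_t=\lambda\dv\big(\rho_t\nabla\Psi_{r(\rho_t)}\big)+\beta^{-1}\Delta\rho_t .
\end{equation}
Lemma \ref{lem:wp} constructs $\rho_t$ and justifies the limit, under the following standing assumption.

\medskip\noindent\textbf{A1.} The parameters $\beta,\lambda\in(0,\infty)$ are fixed, and $\rho_0$ is a sub-Gaussian density with finite entropy.

\subsection{The Noiseless Problem}

Fix any cube $\X=[-L,L]^d$ containing the inputs in its interior. A neuron is \emph{active} if it belongs to the cone
\[
\A=\{\theta:|b|<L\|w\|_1\}.
\]
All other neurons are affine on $\X$. Thus $\Phi=0$ outside $\A$, while $|\theta|+|\nabla\Phi|\le C|v|$ on $\A$.

Let $\Z$ be the compact space of signed hyperplanes $\{u\cdot x=\xi\}$ meeting $\X$. Its points are triples $(s,u,\xi)$ with $s=\pm1$ and $|u|=1$, where $(s,u,\xi)$ and $(s,-u,-\xi)$ are identified. For a finite nonnegative measure $\mu$ on $\Z$, define
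\[
f_\mu(x)=\frac12\int s\,|u\cdot x-\xi|\dd\mu+(\text{affine part}),\qquad E(\mu)=R(f_\mu)+\lambda\mu(\Z),
\]
and define $r(\mu)$ as before. This is the function-space form of the training objective \cite{SESS,OWSS,PN}. Let $E_*$ be its minimum and $\M_*$ its set of minimizers.

An active neuron has position $p(\theta)=(\operatorname{sign}a,\,w/|w|,\,-b/|w|)\in\Z$. We follow the two measures
\[
\mu_t=p_\#\big(|a||w|\one_\A\,\rho_t\big),\qquad \nu_t=p_\#\big(\one_\A\,\rho_t\big).
\]
The first represents the predictor, since $f_{\rho_t}=f_{\mu_t}$ on $\X$. The second counts the active neurons.

Define the \emph{slack} $\eps_r(s,u,\xi)=1+s\sum_ir_i(u\cdot x_i-\xi)_+$. Direct computation gives, for every $\mu$ and every $r$ in the range of $\Pi$,
\begin{align}
\Psi_r(\theta)&=\tfrac12(|a|-|w|)^2+\eps_r(p(\theta))\,|a||w|\qquad\text{on }\A,\label{eq:slack}\\
E(\mu)&=\mathcal D(r)+\tfrac{M\lambda^2}2|r(\mu)-r|^2+\lambda\int\eps_r\dd\mu,\qquad
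\mathcal D(r)=-\tfrac{M\lambda^2}2|r|^2-\lambda\, r\cdot y.\label{eq:dual}
\end{align}

As in \cite{SKM}, we use that $\Psi_r$ is quadratic once the activation pattern is fixed. Cut the space of $\omega=(w,b)$ along the hyperplanes $w\cdot x+b=0$, where $x$ is an input or a vertex of $\X$. The resulting closed polyhedral cones contained in $\{|b|\le L\|w\|_1\}$ are called \emph{cells}, and they cover this set. For a sign $s$ and a cell $P$, the function $\Psi_r(s,\cdot)$ equals $|w|^2/2$ plus an affine function on $P$. Let $\omega^*$ be a minimizer on $P$, let $\psi^*$ and $n$ be the value and gradient of this quadratic there, and let $\mathcal C$ be the tangent cone of $P$ at $\omega^*$. Then $n\cdot e\ge0$ for $e\in\mathcal C$. If $a>0$ and $a\omega^*+e\in P$, then $e=(e_w,e_b)\in\mathcal C$ and
\begin{equation}\label{eq:cell}
\Psi_r(sa,\,a\omega^*+e)=a^2\psi^*+a\,n\cdot e+\tfrac12|e_w|^2 .
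\end{equation}

\begin{lemma}[Contact set]\label{lem:contact}
The set $\M_*$ is nonempty, convex and weakly compact, and its elements share one residual $r_*$. The slack $\eps_*=\eps_{r_*}$ is nonnegative, and every minimizer is supported on $\Sigma=\{\eps_*=0\}$. The set $\Sigma_0$ of points of $\Sigma$ whose hyperplane contains an input is finite. The rest of $\Sigma$ is a finite union of open segments $\{(s,u)\}\times(\xi_1,\xi_2)$ with endpoints in $\Sigma_0$, which we call \emph{gaps}.
\end{lemma}

\begin{proof}
The functional $E$ is convex and weakly continuous, has compact sublevel sets, and is strictly convex in the residual. Its first-order conditions are $\eps_*\ge0$ and $\int\eps_*\dd\mu=0$. By \eqref{eq:slack}, $\Psi_{r_*}(s,\cdot)$ is nonnegative, and its zeros are the points $(u,-\xi)$ with $(s,u,\xi)\in\Sigma$. By \eqref{eq:cell}, all zeros in one cell have the same $u$. So only finitely many pairs $(s,u)$ occur. For each of them, $\xi\mapsto\eps_*$ is nonnegative, affine between consecutive projections $u\cdot x_i$, and equal to $1$ beyond the extreme ones. The description of $\Sigma$ follows.
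\end{proof}

We write $\Psi_*=\Psi_{r_*}$, and note that $\Psi_*\ge0$ and $\mathcal D(r_*)=E_*$.

\section{Main Results}\label{sec:main}

We first define the selected minimizers and describe their shape.

\begin{definition}[Most curved minimizers]
Let $\Len$ be the length measure $\mathrm d\xi$ on $\Sigma$. For $\mu\in\M_*$, let $\mu'$ be the density of its absolutely continuous part with respect to $\Len$. Set
\[
S(\mu)=\int\sqrt{\mu'}\dd\Len,\qquad S_*=\sup_{\M_*}S,\qquad \M_{**}=\{\mu\in\M_*:S(\mu)=S_*\}.
\]
\end{definition}

By Lemma \ref{lem:contact}, $f_\mu$ is an affine function plus a finite sum of ridge functions, and $S$ is the functional of the introduction. None of these objects depends on $\beta$, $\rho_0$ or $L$.

\begin{proposition}[Shape of the selected solutions]\label{prop:shape}
The set $\M_{**}$ is nonempty, and all its elements have the same density $\mu_*'$. Each of them is $\mu_*'\Len$ plus atoms on $\Sigma_0$. On each gap, either $\mu_*'=0$ or $\mu_*'=\ell^{-2}$ for a positive affine function $\ell(\xi)$. The corresponding predictors are piecewise linear if and only if $S_*=0$, and this happens if and only if every minimizer is supported on $\Sigma_0$.
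\end{proposition}

The ridge profiles are therefore made of affine, quadratic and logarithmic pieces, and every remaining crease passes through a training input.

\begin{theorem}[Self-annealing]\label{thm:anneal}
Assume \textbf{A1}. As $t\to\infty$,
\[
E(\mu_t)-E_*=O(t^{-1/4}),\qquad
\rho_t(\A)=\big(S_*+o(1)\big)\Big(\frac{\beta^2\lambda}{8\pi^2t}\Big)^{1/4}.
\]
\end{theorem}

The exponent does not depend on the dimension, and no error floor of order $\beta^{-1}$ remains.

\begin{theorem}[Selection of the most curved minimizer]\label{thm:select}
Assume \textbf{A1}. Every weak limit point of $\mu_t$ as $t\to\infty$ belongs to $\M_{**}$. In particular,
\[
\lim_{t\to\infty}\ \inf_{\mu\in\M_{**}}\ \sup_{\X}|f_{\rho_t}-f_\mu|=0 .
\]
Moreover, the rescaled distribution of the active neurons converges weakly:
\[
\Big(\frac{8\pi^2t}{\beta^2\lambda}\Big)^{1/4}\nu_t\ \longrightarrow\ \sqrt{\mu_*'}\,\Len .
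\]
\end{theorem}

When $S_*>0$, the surviving neurons thus place their knots with density proportional to the square root of the curvature. This is the spacing that equalizes the error of piecewise linear approximation.

In dimension one, minimizing $E$ amounts to minimizing $R(f)+\lambda\,\mathrm{TV}(f')$, and the description is complete.

\begin{corollary}[Univariate regression]\label{cor:1d}
Assume \textbf{A1}, $d=1$ and $x_1<\dots<x_M$. Exactly one minimizer $f_\infty$ of $R(f)+\lambda\,\mathrm{TV}(f')$ maximizes $\int|f''|^{1/2}$, and $f_{\rho_t}\to f_\infty$ locally uniformly. The limit is piecewise linear if and only if the minimizer is unique. In particular, it is not piecewise linear if the linear interpolant of the optimal fitted values bends in the same direction at two consecutive inputs.
\end{corollary}

\begin{corollary}[Wide networks]\label{cor:N}
Assume \textbf{A1}. For every $\epsilon>0$ and all sufficiently large $t$, the network \eqref{eq:sde} satisfies
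\[
\lim_{N\to\infty}\mathbb P\Big(\inf_{\mu\in\M_{**}}\sup_\X|f_{\rho^N_t}-f_\mu|>\epsilon\Big)=0 .
\]
\end{corollary}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Roadmap of the Argument}

The picture behind the proof is the following. The inactive neurons form a reservoir whose density near the data is $\zeta\asymp t^{-1/2}$. If the active neurons are in equilibrium with it, a segment with slack $\eps$ carries mass $\zeta/\eps$ and curvature $\zeta/\eps^2$ per unit length. Their free energy is then $E-2\sqrt\zeta\,S$ to leading order, and the second term breaks the tie between minimizers.

Section \ref{sec:evap} constructs a free energy relative to a spreading Gaussian and shows that the neurons evaporate. Section \ref{sec:active} proves that selection follows once this free energy is at most $E_*-2\sqrt\zeta S_*+o(\sqrt\zeta)$, and obtains a first, weaker rate. Section \ref{sec:local} establishes local equilibrium at most times. The difficulty there is that the instantaneous potential can be negative in narrow cones, so its Gibbs weight may grow exponentially. We show that a few neurons would find such a cone and grow too fast. Section \ref{sec:end} passes from most times to all times.

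\subsection{Evaporation of the Neurons}\label{sec:evap}

Replace $\theta$ by $\sqrt{\beta\lambda}\,\theta$, $y$ by $\beta\lambda y$ and $t$ by $\lambda t$, and multiply $E$ and $\mathcal D$ by $\beta$. This preserves $r$, $\A$ and $p$. It multiplies $\mu_t$ by $\beta\lambda$ and $S$ by $\sqrt{\beta\lambda}$. With $\Lambda=1/(M\beta\lambda^2)$, we obtain
\begin{gather}
\partial_t\rho_t=\dv(\rho_t\nabla\Psi_{r_t})+\Delta\rho_t,\qquad r_t=\Lambda\Big(\int\Phi\rho_t-\Pi y\Big),\notag\\
E(\mu)=\mathcal D(r)+\frac{|r(\mu)-r|^2}{2\Lambda}+\int\eps_r\dd\mu.\label{eq:dual2}
\end{gather}
We use these units through Section \ref{sec:end} and in the appendix. Averaging $\rho_t$ with its image under $(w,b)\mapsto(-w,-b)$ gives a solution with the same $r_t,\mu_t,\nu_t$. We therefore assume that $\rho_t$ has this symmetry.

Put $\tau=1+t$ and $\alpha=1/(2D)$. Omitting the time index, define
\begin{gather*}
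z=(2\pi)^{-(d+1)/2}(4\pi\tau)^{-1/2},\qquad \zeta=(2\pi)^{d/2}z=(8\pi^2\tau)^{-1/2},\\
\gamma=z\,\ee^{-|v|^2/2-b^2/(4\tau)},\qquad U=\Psi_{r_t}+\frac{b^2}{4\tau},\qquad \hg=z\,\ee^{-U},\qquad h=\frac{\rho}{\hg},\qquad q=\sqrt h .
\end{gather*}
Here $\gamma$ is a Gaussian probability density. The weight $\hg$ equals $\gamma$ outside $\A$, but may have infinite mass. Our main quantities are
\[
G=\frac{|r_t|^2}{2\Lambda}+\KL(\rho\,|\,\gamma),\qquad I=\int|\nabla\log h|^2\rho=4\int|\nabla q|^2\hg,\qquad m=\rho(\A),\qquad Q=\int|v|^2\rho .
\]
By Lemma \ref{lem:wp}, $I<\infty$ for almost every $t$, and statements involving $I$ refer to such times. Integration by parts gives
\begin{equation}\label{eq:ibp}
\int(V\cdot\nabla U-\dv V)\rho=\int V\cdot\nabla\log h\;\rho\le\Big(I\int|V|^2\rho\Big)^{1/2}
\end{equation}
for the vector fields $V$ used below. For a radial field the integration is done ray by ray, so the inequality also holds with the integrals restricted to any measurable cone. Note that $\theta\cdot\nabla U=2U$.

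\begin{lemma}[Dissipation]\label{lem:diss}
For almost every $t$,
\begin{equation}\label{eq:diss}
\dot G\le-\frac34I+\frac m{2\tau}+\frac{CQ}{\tau^2},\qquad |\dot r_t|\le C\Big(\sqrt{QI}+\frac Q\tau\Big).
\end{equation}
Moreover, $|r_t|^2+Q+\tau^{-1}\int b^2\rho\le C(1+G)$ and $G\le C(1+\log\tau)$.
\end{lemma}

\begin{proof}
The density $\rho$ moves with velocity $-\nabla\log h+\frac b{2\tau}\nabla b$, which gives the bound on $\dot r_t$. The first variation of $G$ is $\log h$ up to a constant. Hence
\[
\dot G=-I+\frac1{2\tau}\int b\,\partial_b\log h\;\rho+\frac1{2\tau}-\frac1{4\tau^2}\int b^2\rho=-I+\frac1{2\tau}\int b\,\partial_b\Psi_{r_t}\,\rho .
\]
Apply \eqref{eq:ibp} to $V=\bar b\,\nabla b$, where $\bar b$ is $b$ clipped to $[-L\|w\|_1,L\|w\|_1]$. We have $\dv V=\one_\A$ and $V\cdot\nabla U\ge b\,\partial_b\Psi_{r_t}$, because $\partial_b\Psi_{r_t}$ vanishes outside $\A$. So the last integral is at most $m+C\sqrt{QI}$, and \eqref{eq:diss} follows. The moment bounds follow from $\int g\rho\le\KL(\rho|\gamma)+\log\int\ee^g\gamma$ with $g=|v|^2/4+b^2/(8\tau)$. Finally, $m\le1$ and Gronwall's lemma give the bound on $G$.
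\end{proof}

The complement of $\A$ consists of the convex cone $\mathcal T=\{b\ge L\|w\|_1\}$ and its mirror image. We have $\rho(\mathcal T)=(1-m)/2$ and $\gamma(\mathcal T)=(1-\gamma(\A))/2$, with $\gamma(\A)\le Cz$. The conditional law $\gamma_{\mathcal T}$ of $\gamma$ on $\mathcal T$ is $(2\tau)^{-1}$-strongly log-concave. By the Bakry--\'Emery criterion \cite{BGL},
\begin{equation}\label{eq:BE}
\operatorname{Var}_{\gamma_{\mathcal T}}(q)\le2\tau\int|\nabla q|^2\gamma_{\mathcal T},\qquad
\operatorname{Ent}_{\gamma_{\mathcal T}}(q^2)\le4\tau\int|\nabla q|^2\gamma_{\mathcal T}.
\end{equation}
Let $\bar q$ be the Lebesgue average of $q$ on $B_1$, and let $\Neg$ be the cone $\{U\le0\}$.

\begin{lemma}[Evaporation]\label{lem:evap}
The function $G$ is bounded. For almost every large $t$:
\begin{enumerate}
\item[(a)] $\int_{B_K}(q-\bar q)^2\hg\le C_KI$ for each fixed $K\ge1$;
\item[(b)] $|\bar q-1|\le C(\sqrt{\tau I}+m+z)$;
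\item[(c)] $\int_\Neg|\theta|^{-2}\rho\le I$;
\item[(d)] $m\le C\tau^{-1/(D+2)}(1+\tau I)$;
\item[(e)] $\dot G\le-I/2+\tau^{-1-\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove (a), (b) and (d) with their constants replaced by quantities $A\le C\exp(C\sqrt G)$. By Lemma \ref{lem:diss}, $A\le\tau^{o(1)}$.

(a) On a fixed ball, $z/A\le\hg\le Az$. Apply the ordinary Poincar\'e inequality.

(b) Let $\tilde q=\int q\,\gamma_{\mathcal T}$. By \eqref{eq:BE}, $\int_{\mathcal T}(q-\tilde q)^2\gamma\le\tau I/2$. Since $\int_{\mathcal T}q^2\gamma=(1-m)/2$, we get $|\tilde q-1|\le C(\sqrt{\tau I}+m+z)$. Let $k(b)$ be the average of $q$ over $|v|\le1$, for $b\in[L\sqrt d,L\sqrt d+\sqrt\tau]$. This cylinder lies in $\mathcal T$, and $\gamma\ge cz$ on it. Therefore
\[
\sup|k-\tilde q|^2\le\frac2{\sqrt\tau}\int(k-\tilde q)^2+2\sqrt\tau\int(k')^2\le C\tau I .
\]
By (a), the average of $k$ over the first unit interval is within $A\sqrt{I/z}\le A\sqrt{\tau I}$ of $\bar q$. This proves (b).

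(c) Use \eqref{eq:ibp} on $\Neg$ with $V=\theta/(|\theta|^2+\epsilon)$. There $V\cdot\nabla U\le0$, and $\dv V\ge(|\theta|^2+\epsilon)^{-1}\ge|V|^2$ because $D\ge3$. Applying the inequality to $-V$ shows that $Y=\int_\Neg(|\theta|^2+\epsilon)^{-1}\rho$ satisfies $Y\le\sqrt{IY}$. Let $\epsilon\to0$.

(d) Along a ray outside $\Neg$, the function $U$ increases with the radius $\varrho$. For $\frac12\le\varrho_1\le1\le\varrho_2$, Cauchy--Schwarz and $\int_{1/2}^\infty\varrho^{1-D}\dd\varrho<\infty$ give
\[
(q^2\ee^{-U})(\varrho_2)\le2(q^2\ee^{-U})(\varrho_1)+C\int_0^\infty(\partial_\varrho q)^2\ee^{-U}\varrho^{D-1}\dd\varrho .
\]
Integrating, $\rho(B_K\setminus\Neg)\le CK^D(\rho(B_1)+I)$ for $K\ge1$. By (c), $\rho(B_K\cap\Neg)\le K^2I$. By (a) and (b), $\rho(B_1)+I\le Az(1+\tau I)$. Finally, $\rho(\A\setminus B_K)\le CQ/K^2$. Take $K=\tau^{1/(2D+4)}$.

Inserting (d) into \eqref{eq:diss} gives (e), since $A\le\tau^{o(1)}$ and $\alpha<1/(D+2)$. Hence $G$ is bounded, and so is $A$.
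\end{proof}

From now on $r_t$, $Q$ and $\mu_t(\Z)$ are known to be bounded. By (b) and (d), we can fix $c_0\in(0,1]$ such that $\bar q\ge1/2$ whenever $t$ is large and $\tau I\le c_0$.

\subsection{Free Energy of the Active Neurons}\label{sec:active}

Define
\[
G_\A=\frac{|r_t|^2}{2\Lambda}+\int_\A\rho\Big(\log\frac\rho\gamma-1\Big).
\]

\begin{lemma}[Bounds on the active free energy]\label{lem:bounds}
For large $t$:
\begin{enumerate}
\item[(a)] $G_\A\le G\le G_\A+\tau I+m^2+Cz$;
\item[(b)] $G_\A-E_*\le-\int\eps_{r_t}\dd\mu+\int_\A\rho\log h-m$ for every $\mu\in\M_*$;
\item[(c)] $G_\A-E_*\ge\frac{|r_t-r_*|^2}{2\Lambda}+\int_\A g\rho-z\int_\A\ee^{g-\Psi_*}$ for every $g$ of at most quadratic growth;
\item[(d)] if $\tau I\le1$, then $\int_{\mathcal E}\rho\log h\le C\rho(\mathcal E)\log\tau+C\tau^{-1/2}$ for every measurable $\mathcal E\subset\A$.
\end{enumerate}
\end{lemma}

\begin{proof}
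(a) The difference $G-G_\A=m+\int_{\A^c}\rho\log(\rho/\gamma)$ is nonnegative, because $\rho\log(\rho/\gamma)\ge\rho-\gamma$. By \eqref{eq:BE} on both halves of $\A^c$, it is at most
\[
m+\tau I+(1-m)\log\frac{1-m}{1-\gamma(\A)}\le\tau I+m^2+Cz .
\]

(b), (c) Expanding the square as in \eqref{eq:dual2}, for every $r$,
\[
G_\A=\mathcal D(r)+\frac{|r_t-r|^2}{2\Lambda}+\int_\A\rho\Big(\log\frac{\rho}{\gamma\,\ee^{-r\cdot\Phi}}-1\Big).
\]
For (b), take $r=r_t$ and bound $\mathcal D(r_t)$ by \eqref{eq:dual2}. For (c), take $r=r_*$. Then use $\gamma\ee^{-r_*\cdot\Phi}\le z\ee^{-\Psi_*}$ and the scalar inequality $x(\log(x/x')-1)\ge gx-\ee^gx'$.

(d) We have $\log h=\log\rho+U+\log(1/z)$. It suffices to bound the contributions of $\log\rho$ on $\{\rho>\tau^D\}$ and of $U$ on $\A\cap\{U>\log\tau\}$.

First, $\int|\nabla\rho|^2/\rho\le2I+2\int|\nabla U|^2\rho\le C$. The Sobolev inequality gives $\int\rho^{1+2/D}\le C$, and so $\int_{\rho>\tau^D}\rho\log\rho\le C/\tau$.

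Second, apply \eqref{eq:ibp} on $\A\setminus\Neg$ to $V=\chi(U)\theta$, where $\chi(U)=\min(1,\ee^{U/2}/\sqrt\tau)$. Since $\chi'\le\chi/2$, we obtain $\int_{\A\setminus\Neg}(U-D)\chi(U)\rho\le C\sqrt I$. The integrand is at least $-C\tau^{-1/2}\rho$ everywhere, and at least $U\rho/2$ where $U>\log\tau$. Hence $\int_{\A\cap\{U>\log\tau\}}U\rho\le C\tau^{-1/2}$.
\end{proof}

The functional $S$ enters through the next estimate, proved in Appendix \ref{app:laplace}.

\begin{lemma}[Laplace asymptotics]\label{lem:laplace}
Let $k$ and $\ell>0$ be continuous on $\Z$. As $\eta\downarrow0$,
\[
\eta\int_\A\ee^{k(p)-\Psi_*-\eta\ell(p)|a||w|}\dd\theta\le(2\pi)^{d/2}\int\frac{\ee^k}\ell\dd\Len+o(1),\qquad
\eta\int_\A\ee^{-\Psi_*/2-\eta|a||w|}\dd\theta\le C .
\]
\end{lemma}

Take $g=1+\Psi_*/2-\sqrt\zeta|a||w|$ in Lemma \ref{lem:bounds}(c). By \eqref{eq:slack}, \eqref{eq:dual2} and the second estimate above,
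\begin{equation}\label{eq:coerc}
m+\tfrac12\big(E(\mu_t)-E_*\big)\le G_\A-E_*+C\sqrt\zeta .
\end{equation}
We also need a dual formula. For $\mu\in\M_*$ and continuous $k$,
\begin{equation}\label{eq:hell}
\inf_{\ell\in C(\Z),\ \ell>0}\Big\{\int\ell\dd\mu+\int\frac{\ee^k}\ell\dd\Len\Big\}=2\int\ee^{k/2}\sqrt{\mu'}\dd\Len .
\end{equation}
The inequality $\ge$ is the AM--GM inequality. For the converse, clip $\ee^{k/2}/\sqrt{\mu'}$ to $[1/j,j]$, and set it to $1/j$ on an $\Len$-null set carrying the singular part of $\mu$. This choice of $\ell$ is optimal up to $O(1/j)$. It can be approximated in $L^1(\mu+\Len)$ by continuous functions with the same bounds.

\begin{lemma}[Selection criterion]\label{lem:crit}
Suppose that
\begin{equation}\label{eq:target}
G_\A\le E_*-2S_*\sqrt\zeta+o(\sqrt\zeta)
\end{equation}
along a sequence of times tending to infinity. Along this sequence, all limit points of $\mu_t$ lie in $\M_{**}$, and $\nu_t/\sqrt\zeta\to\sqrt{\mu_*'}\,\Len$. In particular, $m/\sqrt\zeta\to S_*$.
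\end{lemma}

\begin{proof}
By \eqref{eq:coerc}, every subsequence has a further one along which $\mu_t\to\mu\in\M_*$ and $\nu_t/\sqrt\zeta\to\nu$. Take $g=k(p)-\sqrt\zeta\,\ell(p)|a||w|$ in Lemma \ref{lem:bounds}(c) and divide by $\sqrt\zeta$. Lemma \ref{lem:laplace} gives
\[
\int k\dd\nu+2S_*\le\int\ell\dd\mu+\int\frac{\ee^k}\ell\dd\Len .
\]
By \eqref{eq:hell}, the right side can be replaced by $2\int\ee^{k/2}\sqrt{\mu'}\dd\Len$. The choice $k=0$ gives $S(\mu)=S_*$. Replacing $k$ by $\pm\epsilon k$ and letting $\epsilon\to0$ gives $\nu=\sqrt{\mu'}\Len$. Finally, $\mu'=\mu_*'$ by Proposition \ref{prop:shape}, whose proof does not involve the dynamics.
\end{proof}

We measure the negativity of the potential by
\[
\delta_t=\max\Big(0,-\min_{|\theta|=1}\Psi_{r_t}(\theta)\Big).
\]
By \eqref{eq:slack}, $\eps_{r_t}\ge-C\delta_t$ on $\Z$.

\begin{lemma}[A first rate]\label{lem:first}
For large $t$, we have $|G-E_*|+m+\int_t^\infty I\le C\tau^{-\alpha}$. Moreover, $r_t\to r_*$ and $\delta_t\to0$.
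\end{lemma}

\begin{proof}
Suppose first that $\tau I\le c_0$. Since $\bar q\ge1/2$, Lemma \ref{lem:evap}(a),(c) give $z|\Neg\cap B_1|\le CI$. The function $U$ is $C$-Lipschitz on the unit sphere. So if $\delta_t\ge1/\tau$, the cone $\Neg$ contains a spherical cap of radius $c\delta_t$, and $\delta_t^{D-1}\le CI/z\le C\tau^{-1/2}$. In either case $\delta_t\le C\tau^{-\alpha}$. Lemma \ref{lem:bounds}(a),(b),(d) and Lemma \ref{lem:evap}(d) now yield
\begin{equation}\label{eq:loj}
G-E_*\le C_1\tau I+C\tau^{-\alpha}
\end{equation}
with $C_1=1$. Since $G$ is bounded, \eqref{eq:loj} also holds when $\tau I>c_0$, with a larger $C_1$. By Lemma \ref{lem:evap}(e),
\[
\dot G\le-\frac{G-E_*}{2C_1\tau}+C\tau^{-1-\alpha}.
\]
Hence $G-E_*\le c_0$ eventually. From then on \eqref{eq:loj} holds with $C_1=1$ in both cases, and the same differential inequality gives $G-E_*\le C\tau^{-\alpha}$. Now \eqref{eq:coerc} bounds $E_*-G$, $m$ and $|r_t-r_*|^2$ by $C\tau^{-\alpha}$. Integrating Lemma \ref{lem:evap}(e) bounds $\int_t^\infty I$. Finally, $\delta_t\le C|r_t-r_*|$ because $\Psi_*\ge0$.
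\end{proof}

\subsection{Local Equilibrium}\label{sec:local}

To reach \eqref{eq:target} we need $\delta_t\ll\tau^{-1/4}$, which the argument above does not give. The first lemma below supplies this whenever the residual moves slowly. The second is a Poincar\'e inequality whose exponent does not depend on the dimension. They are proved in Appendices \ref{app:growth} and \ref{app:poinc}.

\begin{lemma}[Negative directions are short-lived]\label{lem:growth}
There is $c_1>0$ with the following property. If $t$ is large, $\tau I\le c_0$ and $\delta_t\ge\tau^{-1/2}$, then
\[
\int_t^{t+T}|\dot r|\ge c_1\delta_t,\qquad\text{where }T=(\log\tau)^2/\delta_t .
\]
\end{lemma}

\begin{lemma}[Poincar\'e inequality on the active cone]\label{lem:poinc}
If $t$ is large, $1\le K\le\sqrt\tau$ and $\delta_t\le K^{-2}$, then
\[
\int_{\A\cap\{|a|\le K\}}(q-\bar q)^2\hg\le CK^4I .
\]
\end{lemma}

Call a time $t$ \emph{good} if $I(t)\le\tau^{-1-\alpha/2}$ and $\int_t^{t+T}I\le T\tau^{-1-\alpha/2}$ for all $T\in(0,\tau]$. Call it \emph{bad} otherwise.

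\begin{lemma}[Equilibrium at good times]\label{lem:good}
The bound \eqref{eq:target} holds as $t\to\infty$ through good times.
\end{lemma}

\begin{proof}
At a good time, \eqref{eq:diss} gives $\int_t^{t+T}|\dot r|\le CT\tau^{-1/2-\alpha/4}$ for $T\le\tau$. By Lemma \ref{lem:growth}, $\delta_t\le C\tau^{-1/4-\alpha/8}\log\tau$. Set
\[
K=\tau^{1/8+\alpha/20},\qquad\eta=\tau^{-1/4-\alpha/20},\qquad\Omega=\A\cap\{|a|\le K\}.
\]
Then $\delta_t\ll K^{-2}\ll\eta\ll\sqrt\zeta$, each by a power of $\tau$. Lemmas \ref{lem:poinc} and \ref{lem:evap}(b) give
\begin{equation}\label{eq:loceq}
\int_\Omega(q-\bar q)^2\hg\le\tau^{-1/2},\qquad\bar q\to1 .
\end{equation}

\emph{The entropy term.} Let $\Omega_0=\Omega\cap\{q\le2\}$. On $\Omega\setminus\Omega_0$ we have $q\le4(q-\bar q)$, so $\rho(\A\setminus\Omega_0)\le C(K^{-2}+\tau^{-1/2})$. By Lemma \ref{lem:bounds}(d), this set contributes at most $o(\sqrt\zeta)$ to $\int_\A\rho\log h$. On $\Omega_0$, use $\log h\le2|\bar q-1|+2|q-\bar q|$. By Cauchy--Schwarz and \eqref{eq:loceq}, $\int_{\Omega_0}|q-\bar q|\rho\le2\sqrt m\,\tau^{-1/4}$. Since $m\to0$,
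\begin{equation}\label{eq:ent}
\int_\A\rho\log h\le o(m)+o(\sqrt\zeta).
\end{equation}

\emph{The mass term.} By \eqref{eq:loceq}, $\bar q\,\hg(\Omega)^{1/2}\le\sqrt m+\tau^{-1/4}$. Hence
\begin{equation}\label{eq:mass}
m\ge(1-o(1))\hg(\Omega)-o(\sqrt\zeta).
\end{equation}
Fix $\varrho>0$ and a compact set $\Sigma_1\subset\Sigma$ avoiding the finitely many points whose hyperplane contains an input or a vertex of $\X$. For each of the two representatives $(s,u,\xi)$ of a point of $\Sigma_1$, consider the neurons
\[
\theta=(sa,\ au+e,\ -a\xi),\qquad e\in\R^d,\quad|e|\le\varrho,\quad a_0\le a\le K .
\]
For a sufficiently large constant $a_0$, their $(w,b)$ components lie in the interior of the cell of $(u,-\xi)$. Each sign and cell has only one direction $u$, so this parameterization is injective. Its Jacobian is $a$.

On these neurons, $\Psi_{r_t}=a^2\eps_{r_t}(s,u,\xi)+|e|^2/2$ plus a term linear in $e$. By the symmetry $e\mapsto-e$, dropping that term can only decrease the integral of $\ee^{-\Psi_{r_t}}$. Also $b^2/\tau\to0$. Uniformly on $\Sigma$ we have $\eta/2\le\eps_{r_t}+\eta=o(1)$, and $\eta K^2\to\infty$. Therefore
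\[
\int_{a_0}^Ka\,\ee^{-a^2\eps_{r_t}}\dd a\ge\int_{a_0}^Ka\,\ee^{-a^2(\eps_{r_t}+\eta)}\dd a=\frac{1-o(1)}{2(\eps_{r_t}+\eta)} .
\]
Since $\varrho$ is arbitrary, $\hg(\Omega)\ge(1-o(1))\,\zeta\int_{\Sigma_1}(\eps_{r_t}+\eta)^{-1}\dd\Len$.

\emph{Conclusion.} Insert this, \eqref{eq:ent} and \eqref{eq:mass} into Lemma \ref{lem:bounds}(b), with $\mu\in\M_{**}$. By the AM--GM inequality,
\begin{align*}
G_\A-E_*&\le-\int(\eps_{r_t}+\eta)\dd\mu-(1-o(1))\,\zeta\int_{\Sigma_1}\frac{\mathrm d\Len}{\eps_{r_t}+\eta}+o(\sqrt\zeta)\\
&\le-2\sqrt\zeta\int_{\Sigma_1}\sqrt{\mu'}\dd\Len+o(\sqrt\zeta).
\end{align*}
The last integral can be made arbitrarily close to $S_*$ by the choice of $\Sigma_1$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:anneal} and \ref{thm:select}}\label{sec:end}

Let $\Gamma=G-E_*+2S_*\sqrt\zeta$, and note that $\frac{\mathrm d}{\mathrm dt}\sqrt\zeta=-\sqrt\zeta/(4\tau)$. At good times, Lemmas \ref{lem:good} and \ref{lem:crit} give \eqref{eq:target} and $m=(S_*+o(1))\sqrt\zeta$. At bad times, Lemma \ref{lem:first} gives $\Gamma,m\le C\tau^{-\alpha}$. Thus Lemma \ref{lem:bounds}(a) and \eqref{eq:diss} yield, for almost every large $t$,
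\begin{align}
\Gamma&\le\tau I+o(\tau^{-1/4})+C\tau^{-\alpha}\one_{\rm bad},\label{eq:f1}\\
\dot\Gamma&\le-\tfrac34I+o(\tau^{-5/4})+C\tau^{-1-\alpha}\one_{\rm bad}.\label{eq:f2}
\end{align}
Put $\mathcal J(t)=\int_t^\infty I$ and $\mathcal B(t)=\int_t^\infty\tau^{-1-\alpha}\one_{\rm bad}$. By the Hardy--Littlewood maximal inequality, the bad times with $\tau\in[\tau_0,2\tau_0]$ have measure at most $C\tau_0^{1+\alpha/2}\int_{\tau\in[\tau_0,4\tau_0]}I$. Summing over dyadic blocks gives $\mathcal B\le C\tau^{-\alpha/2}\mathcal J$.

Since $\Gamma\to0$, integrating \eqref{eq:f2} from $t$ to infinity now gives $\mathcal J\le2\Gamma+o(\tau^{-1/4})$. Let $\widetilde\Gamma=\Gamma+C_2\mathcal B$, with $C_2$ large enough that $C_2\dot{\mathcal B}$ absorbs the bad-time terms of \eqref{eq:f1} and \eqref{eq:f2}. For large $t$ we have $\widetilde\Gamma\le\Gamma+\mathcal J/4\le\frac32\Gamma+o(\tau^{-1/4})$, and so
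\[
\frac{\mathrm d\widetilde\Gamma}{\mathrm dt}\le-\frac{3\Gamma}{4\tau}+o(\tau^{-5/4})\le-\frac{\widetilde\Gamma}{2\tau}+o(\tau^{-5/4}).
\]
Multiplying by $\sqrt\tau$ and integrating gives $\Gamma\le\widetilde\Gamma\le o(\tau^{-1/4})$.

As $G_\A\le G$, the bound \eqref{eq:target} holds along all times. Lemma \ref{lem:crit} gives the limits of $\mu_t$, $\nu_t$ and $m$, and \eqref{eq:coerc} gives the rate for $E$. Weak convergence of $\mu$ implies uniform convergence of $f_\mu$ on $\X$. In the original units, $\sqrt\zeta\,S$ is asymptotic to $(8\pi^2\lambda t)^{-1/4}\sqrt{\beta\lambda}\,S$, which gives the stated constants.\qed

\subsection{Proof of Proposition \ref{prop:shape} and of the Corollaries}

\begin{proof}[Proof of Proposition \ref{prop:shape}]
By \eqref{eq:hell}, $S$ is upper semicontinuous, so it attains its maximum on $\M_*$. The density is unique because $\M_*$ is convex and the square root is strictly concave.

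Let $J$ be a gap and let $\mu\in\M_*$ satisfy $\mu(J)>0$. On the closure $\bar J$, each $|u\cdot x_i-\xi|$ is affine in $\xi$. So replacing $\mu|_{\bar J}$ by a measure on $\bar J$ with the same mass and mean gives another minimizer.

One such measure is $\ell^{-2}\dd\xi$, with $\ell$ affine and positive on $\bar J$. To see this, rescale $J$ to $(0,1)$. The normalized distribution function of $\ell^{-2}$ is $\xi\ell(1)/\ell(\xi)$, so its mean takes every value in $(0,1)$ as $\ell(1)/\ell(0)$ varies. Scaling $\ell$ adjusts the mass. For this $\ell$,
\[
2\int_J\sqrt{\mu'}\dd\xi\le\int_{\bar J}\ell\dd\mu+\int_J\frac{\mathrm d\xi}\ell=2\int_J\frac{\mathrm d\xi}\ell ,
\]
with equality only if $\mu|_{\bar J}=\ell^{-2}\dd\xi$. This gives the form of the maximizers. It also shows that $S_*>0$ exactly when some minimizer charges a gap.

If $S_*=0$, the predictor is a finite network. If $S_*>0$, take a direction in which $\mu_*'\not\equiv0$, and an extreme hyperplane of the support of $\mu_*'$ in that direction. The absolutely continuous part of $\Delta f_\mu$ jumps across this hyperplane, so $f_\mu$ is not piecewise linear.
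\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1d}]
The slacks of the two signs sum to $2$, and both equal $1$ at $x_1$ and $x_M$. So $\Sigma_0$ consists of interior inputs, each with one sign. The functions $|x-x_i|$, $1<i<M$, are linearly independent on the data modulo affine functions. The atoms of a minimizer on $\Sigma_0$ are therefore determined by the rest of it. Hence $\M_{**}$ is a single point, and convergence follows from Theorem \ref{thm:select}, since $L$ is arbitrary.

If $S_*=0$, the same argument shows that $\M_*$ is a single point. In general, moving the mass of each gap to its endpoints, while preserving the mean, shows that the linear interpolant is a minimizer. It differs from $f_\infty$ if $S_*>0$. If it has two consecutive atoms of the same sign, then $\eps_*$ vanishes between them. Their mass can then be spread over that gap, so $S_*>0$.
\end{proof}

Corollary \ref{cor:N} follows from Theorem \ref{thm:select} and Lemma \ref{lem:wp}(c).

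\section{Curvature Inside the Interval}\label{sec:ex}

Consider the four points $(\pm1,0)$ and $(\pm2,1)$. Let $\lambda<1/8$ and $\kappa=1-8\lambda$. Take any measure $\mu$ with sign $s=1$, supported on $\xi\in[-1,1]$, with mass $2\kappa$ and mean zero. Then $f_\mu(x)=4\lambda+\kappa(|x|-1)$ for $|x|\ge1$. The scaled residual $r$ equals $1$ at $\pm1$ and $-1$ at $\pm2$.

The slack $\eps_r$ is nonnegative, and vanishes exactly when $s=1$ and $|\xi|\le1$. By \eqref{eq:dual}, these measures are precisely the minimizers. They include a V-shaped function with one knot and the linear interpolant with two. By Cauchy--Schwarz, $S$ is maximized by the uniform measure, and $S_*=2\sqrt\kappa$. For every noise level and every admissible initialization, training therefore converges to the Huber function
\[
f_\infty(x)=4\lambda+\kappa\begin{cases}(x^2-1)/2,&|x|\le1,\\ |x|-1,&|x|>1.\end{cases}
\]
The knots of the surviving neurons become uniformly distributed on $[-1,1]$.

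If the biases are penalized in the same architecture, the cost $\mu(\Z)$ becomes $\int\sqrt{1+\xi^2}\dd\mu$ \cite{BF}. The V-shaped function is then the unique minimizer. Its knot between the data points is produced by the bias penalty.

\section{Comparison with Related Work}\label{sec:comp}

The results of \cite{SKM,LJM} concern a truncated and smoothed activation. They first let $t\to\infty$, and then remove the truncation and the noise. They bound the number of knots or creases, but do not identify the limit. We use a single time limit at fixed noise, and characterize the outcome by a variational principle. Knots away from the training inputs are a distinctive finding of \cite{SKM}. Proposition \ref{prop:shape} shows that no such knot survives when the biases are free.

The closest work on the mechanism is \cite{PLSO}. It shows that entropy favors inactive neurons. It also interprets unconfined diffusion as an effective penalty $1/(2t)$, and proves this interpretation for diagonal networks. For ReLU networks its theorem concerns equilibrium at fixed width, where the predictor collapses to zero. At infinite width we find a different outcome, because the survivors grow fast enough to preserve the fit.

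Smooth limits also arise in the lazy regime, where training gives weighted cubic splines \cite{JM}. Those minimize a quadratic functional of the curvature that depends on the initialization. Our limit maximizes a concave functional and does not depend on the initialization.

Several tools are borrowed. Entropy relative to a spreading Gaussian is classical for the heat equation \cite{Tos}. The one-direction-per-cell argument in Lemma \ref{lem:contact} has counterparts for penalized biases in \cite{dDB,LJM}. The monotone quantity in Lemma \ref{lem:growth} is modeled on the normalized margin of \cite{LL}. The particle approximation uses the relative entropy method, as in \cite{JW}.

\section{Concluding Remarks}\label{sec:con}

With free biases, constant gradient noise leads a wide ReLU network to an exact minimizer, and among minimizers it favors curvature over knots.

The theorems have definite limits. The skip connection is fitted exactly, and time is continuous. We do not treat minibatch noise or the architecture without a skip connection. The constants in the error terms depend on the data and the dimension. For $d\ge2$ the curved part of the limit is unique, but the weights of the finitely many creases are shown to converge only when $\M_{**}$ is a single point.

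Finally, the width tends to infinity before the time does. Theorem \ref{thm:anneal} suggests that a network of width $N$ retains about $Nt^{-1/4}$ active neurons, so that the mean-field description should fail near $t=N^4$. It is an open question whether training then passes through the minimizers with the fewest neurons.

\appendix
\section{Technical Results}\label{app}

We work in the units of Section \ref{sec:evap}. We will use twice that, for probability measures $\mathbb P,\mathbb Q$ and an event $\mathcal E$,
\begin{equation}\label{eq:fano}
\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le\KL(\mathbb P|\mathbb Q)+\log2 .
\end{equation}

\subsection{Well-posedness and Particle Approximation}

For a continuous path $r$, consider
\begin{equation}\label{eq:lin}
\mathrm dX_t=-\nabla\Psi_{r_t}(X_t)\dd t+\sqrt2\dd W_t .
\end{equation}
The drift is measurable and has linear growth. So there is a weak solution, unique in law and given by Girsanov's formula \cite[Sections 3.5 and 5.3]{KS}. If $X_0$ is sub-Gaussian, Gronwall's lemma shows that $\sup_{t\le T}|X_t|$ is too.

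\begin{lemma}[Mean-field limit]\label{lem:wp}
Assume \textbf{A1}.
\begin{enumerate}
\item[(a)] Suppose that $X_0$ has finite entropy and second moment. Then the Fisher information of $X_t$ is locally integrable in time, and its entropy is absolutely continuous and obeys the chain rule.
\item[(b)] For $X_0\sim\rho_0$, there is a unique continuous path with $r_t=\Lambda(\E\Phi(X_t)-\Pi y)$ for all $t\ge0$. We define $\rho_t$ as the law of $X_t$.
\item[(c)] For fixed $T$, $\sup_\X|f_{\rho_T^N}-f_{\rho_T}|\to0$ in probability as $N\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, constants may depend on the time horizon.

(a) This holds for every solution of a Fokker--Planck equation with unit diffusion, such initial data, and a drift that is square integrable against the solution. See \cite[Section 7.4]{BKRS} for the Fisher information and \cite[Chapter 10]{AGS} for the chain rule.

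(b) Consider paths $r,\tilde r$ within distance one of $r_0$. By Girsanov's formula, the relative entropy of the two laws on $[0,T]$ is at most $CT\|r-\tilde r\|_\infty^2$. It dominates the squared Hellinger distance, and $\Phi(X_t)$ has bounded second moments. So the two expectations of $\Phi$ differ by at most $C\sqrt T\|r-\tilde r\|_\infty$. Also $|\E\Phi(X_t)-\E\Phi(X_0)|\le C\sqrt t$. The fixed-point map is thus a contraction of this set of paths, for a time depending only on the fourth moment of $X_0$. Lemma \ref{lem:diss} bounds $r$, and hence this moment, on bounded intervals of existence. So the solution is global.

(c) Write $r^N_t=r(\rho^N_t)$. The particle system does not explode, since $\sum_j\theta^j\cdot\nabla\Psi_{r^N}(\theta^j)\ge-CN$. Let $\mathbb Q$ be the law of $N$ independent copies of $X$. Let $T_N$ be the first time at which $|r^N_t-r_t|\ge1$ or $N^{-1}\sum_j|\theta^j_t|^2\ge1+\E\sup_{[0,T]}|X|^2$. Let $\mathbb P$ be the law of particles that follow the interacting dynamics until $T_N$, and \eqref{eq:lin} afterwards. The relative entropy $H(t)=\KL(\mathbb P|\mathbb Q)$ on $[0,t]$ satisfies
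\[
H(t)\le C\int_0^t\E_{\mathbb P}\big[N\min(|r^N-r|^2,1)\big].
\]
Under $\mathbb Q$, the difference $r^N_t-r_t$ is an average of centered sub-exponential vectors. Bernstein's inequality gives $\E_{\mathbb Q}\exp(cN\min(|r^N_t-r_t|^2,1))\le C$. Hence $H(t)\le C\int_0^t(1+H)$, and $H(T)\le C$ uniformly in $N$. By \eqref{eq:fano}, events of vanishing $\mathbb Q$-probability have vanishing $\mathbb P$-probability. By the uniform law of large numbers, this applies to $\{T_N\le T\}$ and to any fixed deviation of the predictor.
\end{proof}

\subsection{Laplace Asymptotics}\label{app:laplace}

\begin{proof}[Proof of Lemma \ref{lem:laplace}]
Fix a sign $s$ and a cell $P$, write the output weight as $sa$ with $a>0$, and use \eqref{eq:cell} with $r=r_*$. By \eqref{eq:slack}, the region $a\le1$ contributes $O(1)$ to both integrals. If $\psi^*>0$, then $\Psi_*\ge c|\theta|^2$ on the whole piece, which again contributes $O(1)$.

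Otherwise the zeros of $\Psi_*(s,\cdot)$ in $P$ share a direction $u$, and $\Psi_*\ge|w-au|^2/2$. Substitute
\[
w=au+e,\qquad b=-a\xi,\qquad a=\bar a/\sqrt\eta,\qquad\text{so that}\quad\eta\dd\theta=\bar a\dd\bar a\dd e\dd\xi .
\]
For $a\ge1$ we have $|\xi|\le C(1+|e|)$ and $\eta a|w|\ge\bar a^2/2-\eta|e|^2/2$. For small $\eta$, both integrands are therefore dominated by
\[
C\,\bar a\exp(-c\bar a^2-|e|^2/8)\,\one\{|\xi|\le C(1+|e|)\}.
\]
This proves the second estimate.

Now let $\eta\to0$ with $(\bar a,e,\xi)$ fixed, so that $(w,b)/a\to(u,-\xi)$. The first integrand tends to zero unless $(u,-\xi)\in P$ and $(s,u,\xi)\in\Sigma$. In that case its upper limit is at most $\bar a\exp(k-|e|^2/2-\ell\bar a^2)$, with $k,\ell$ evaluated at $(s,u,\xi)$. Integrating over $\bar a$ and $e$ gives $(2\pi)^{d/2}\ee^k/(2\ell)$. Almost every point of $\Sigma$ has two representatives, each lying in exactly one cell. The reverse Fatou lemma completes the proof.
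\end{proof}

\subsection{Growth in Negative Directions}\label{app:growth}

\begin{proof}[Proof of Lemma \ref{lem:growth}]
Keep $\tau$, $\delta=\delta_t$ and $\Psi=\Psi_{r_t}$ fixed at their time-$t$ values. By Lemma \ref{lem:first}, we may assume $\delta\le1$. Suppose that $\int_t^{t+T}|\dot r|<c_1\delta$. For small $c_1$, the potential is at least $-2\delta|\theta|^2$ throughout this window.

We compare the true diffusion \eqref{eq:lin} with the \emph{frozen} one, which has potential $\Psi$. For both, $|X|^2$ has drift at most $2D+8\delta|X|^2$ and diffusion coefficient $2\sqrt2|X|$. By the one-dimensional comparison theorem \cite[Theorem VI.1.1]{IW}, $|X|$ is stochastically dominated by the norm of the Gaussian process
\begin{equation}\label{eq:OU}
\mathrm d\bar X=4\delta\bar X\dd t+\sqrt2\dd W
\end{equation}
with the same starting point. Let $\varrho^2=4D\log\tau/\delta$. Choose $\theta_0$ with $|\theta_0|=\varrho$ and $\Psi(\theta_0)=-\delta\varrho^2$, and let $B^*$ be the ball of radius $1/\varrho$ around it. On $B^*$ we have $\Psi\le-\delta\varrho^2+C\le0$. Put $T_1=1+1/\delta$.

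\emph{Step 1: the frozen diffusion reaches $B^*$.} Let $\mathcal E_0=B_1\cap\{q\ge1/4\}$. By Lemma \ref{lem:evap}(a) and $\bar q\ge1/2$, we have $|\mathcal E_0|\ge|B_1|/2$. The probability density $\sigma_0\propto\ee^{-\Psi}\one_{\mathcal E_0}$ satisfies $\rho_t\ge cz\sigma_0$.

Start the frozen diffusion at $\theta\in B^*$. By \eqref{eq:OU}, after time $1/\delta$ it lies in $B_1$ with probability at least $c\delta^{D/2}\exp(-C\delta\varrho^2)\ge\tau^{-C}$. From any point of $B_1$, it lies in $\mathcal E_0$ one time unit later with probability at least $c$. Indeed, this is true for $\sqrt2\,W$, whose law has bounded relative entropy with respect to that of the diffusion, and \eqref{eq:fano} applies.

The frozen diffusion is reversible with respect to $\ee^{-\Psi}$. Let $\mathbb P$ be its law from $\sigma_0$, with time counted from $t$. For $\mathcal E\subset B^*$ we obtain
\[
\mathbb P(X_{T_1}\in\mathcal E)\ge c\int_{\mathcal E}\ee^{-\Psi(\theta)}\,\mathbb P_\theta(X_{T_1}\in\mathcal E_0)\dd\theta\ge\tau^{-C}|\mathcal E| .
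\]

\emph{Step 2: so does the true diffusion.} Let $\mathbb Q$ be its law from $\sigma_0$. Then $\mathrm d\mathbb P/\mathrm d\mathbb Q=\exp(Z-\langle Z\rangle/2)$, for a $\mathbb Q$-martingale with $\langle Z\rangle\le Cc_1^2\delta^2\int_0^{T_1}|X|^2$. By Cauchy--Schwarz, Jensen's inequality in time, and \eqref{eq:OU},
\[
\Big(\E_{\mathbb Q}\Big(\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}\Big)^2\Big)^2\le\E_{\mathbb Q}\,\ee^{6\langle Z\rangle}\le\sup_{t'\le T_1}\E\exp\big(Cc_1^2\delta|\bar X_{t'}|^2\big)\le C .
\]
The last bound holds for small $c_1$, because $\bar X_{t'}$ given its starting point has bounded mean and variance at most $C/\delta$. Thus $\mathbb Q\ge c\,\mathbb P^2$ on all events. It follows that $\rho_{t+T_1}(\mathcal E)\ge\tau^{-C}$ for every $\mathcal E\subset B^*$ with $|\mathcal E|\ge|B^*|/2$. Consequently, $\rho_{t+T_1}\ge\tau^{-C}$ on at least half of $B^*$.

\emph{Step 3: these neurons grow too fast.} Let $\sigma$ be uniform on that part of $B^*$ at time $t+T_1$, and let it evolve by \eqref{eq:lin}. By linearity, $\sigma\le\tau^C\rho$ at all later times. With $r$ denoting the current residual, define
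\begin{gather*}
Q_\sigma=\int|\theta|^2\sigma,\qquad H_\sigma=\int\sigma\log\sigma+\frac D2\log\frac{2\pi\ee\,Q_\sigma}D,\\
Y=D-2\int\Psi_r\sigma,\qquad\varkappa=-\frac{\int\Psi_r\sigma+H_\sigma}{Q_\sigma}.
\end{gather*}
We have $H_\sigma\ge0$, since it is a relative entropy with respect to a Gaussian. Homogeneity gives $\dot Q_\sigma=2Y$ and $Y=-\int\theta\cdot\nabla(\log\sigma+\Psi_r)\,\sigma$. By Cauchy--Schwarz, $\int|\nabla(\log\sigma+\Psi_r)|^2\sigma\ge Y^2/Q_\sigma$. Therefore
\[
\frac{\mathrm d}{\mathrm dt}\Big(\int\Psi_r\sigma+H_\sigma\Big)\le-\frac{Y(Y-D)}{Q_\sigma}+C|\dot r|Q_\sigma,
\qquad\text{and so}\qquad
\dot\varkappa\ge\frac{2YH_\sigma}{Q_\sigma^2}-C|\dot r| .
\]
Moreover, $Y=D+2H_\sigma+2\varkappa Q_\sigma$. As long as $\varkappa>0$, we thus have $\dot\varkappa\ge-C|\dot r|$ and $\dot Q_\sigma\ge4\varkappa Q_\sigma$.

Initially $Q_\sigma=\varrho^2+O(1)$ and $\int\Psi_r\sigma\le-(1-Cc_1)\delta\varrho^2+C$. Since $\delta\ge\tau^{-1/2}$, also $H_\sigma\le D\log\varrho^2+C\le D\log\tau=\delta\varrho^2/4$. For small $c_1$, it follows that $\varkappa\ge\delta/2$ initially, and $\varkappa\ge\delta/4$ until time $t+T$. At that time, $Q_\sigma\ge\exp((\log\tau)^2-2)$. But $G$ is bounded and $T\le\tau$, so Lemma \ref{lem:diss} gives $Q_\sigma\le\tau^C\int|\theta|^2\rho_{t+T}\le C\tau^{C+1}$. This is a contradiction for large $t$.
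\end{proof}

\subsection{Poincar\'e Inequality on the Active Cone}\label{app:poinc}

\begin{proof}[Proof of Lemma \ref{lem:poinc}]
It suffices to treat one sign $s$ and one cell $P$. Use \eqref{eq:cell} with $r=r_t$. Since $r_t$ is bounded, $|\omega^*|\le C$, and hence $\psi^*\ge-CK^{-2}$. We first prove the inequality on a tube along $\omega^*$, and then extend it to each slice with fixed $a$.

\emph{The tube.} Consider the face of $P$ whose relative interior contains $\omega^*$. Fix a point $e_0$ of this relative interior, far enough from the origin that $e_0+(\mathcal C\cap B_1)\subset P$. If the face is the origin, take $e_0=0$. There are finitely many faces, so $|e_0|\le C$. Since $\pm e_0\in\mathcal C$, we have $n\cdot e_0=0$. Define the tube as the set of neurons
\[
(sa,\ a\omega^*+e_0+e),\qquad0<a\le K,\quad e\in\mathcal C\cap B_1 .
\]
On it, $b^2\le C\tau$, so $\hg$ is within constant factors of $z\exp(-a^2\psi^*-a\,n\cdot e)$. Along a line with fixed $e$, therefore, $\hg(a)\le C\hg(a')$ whenever $a'\le a\le K$. For $a'\le1\le a$ this gives
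\[
(q(a)-\bar q)^2\hg(a)\le C(q(a')-\bar q)^2\hg(a')+CK\int_0^K|\nabla q|^2\hg .
\]
Integrate over $a$, $a'$ and $e$, and use Lemma \ref{lem:evap}(a) on the bounded part $a\le1$. We obtain
\begin{equation}\label{eq:tube}
\int_{\rm tube}(q-\bar q)^2\hg\le CK^2I .
\end{equation}

\emph{The mass of a slice.} Fix $a\le K$. Let $Z_a$ be the mass of $\hg(sa,\cdot)$ on $P$, and let $Y_a\le Z_a$ be its mass on the cross-section of the tube. We claim that
\begin{equation}\label{eq:slice}
\int_P\Big(1+\frac{|\omega-a\omega^*|^2}{K^2}\Big)\hg(sa,\omega)\dd\omega\le CKY_a .
\end{equation}
For $\omega\in P$, the vector $e=\omega-a\omega^*$ lies in $\mathcal C$ and satisfies $|e_b|\le C(K+|e_w|)$. In particular, the factor in parentheses is at most $C(1+|e_w|^2)$.

For fixed $e_w$, the set $\{e_b:e\in\mathcal C\}$ is an interval. Its finite endpoints are bounded by $C_3|e_w|$, since $\mathcal C$ is one of finitely many polyhedral cones. If the interval is unbounded in some direction, that direction belongs to $\mathcal C$, so $n\cdot e$ is nondecreasing along it. Restricting the integral of $\exp(-a\,n\cdot e)$ to $|e_b|\le C_3|e_w|+1$ therefore loses at most a factor $C(K+|e_w|)$. The Gaussian factor in \eqref{eq:cell} absorbs the powers of $|e_w|$. So the left side of \eqref{eq:slice} is at most
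\[
CKz\,\ee^{-a^2\psi^*}\int_{\mathcal C}\ee^{-a\,n\cdot e-|e|}\dd e\le CKz\,\ee^{-a^2\psi^*}\int_{\mathcal C\cap B_1}\ee^{-a\,n\cdot e}\dd e\le CKY_a .
\]
The first inequality here uses that $n\cdot e$ is nondecreasing along the rays of $\mathcal C$. This proves the claim.

\emph{From the tube to the slice.} Every log-concave probability measure has Poincar\'e constant at most $C$ times its second moment about any point \cite{Bob}. The measure $\hg(sa,\cdot)/Z_a$ on $P$ is log-concave. By \eqref{eq:slice}, its Poincar\'e constant is at most $CK^3$, and $Z_a\le CKY_a$. Let $q_a$ be the mean of $q$ under this measure. With all integrals taken at fixed $a$,
\[
Y_a(q_a-\bar q)^2\le2\int_P(q-q_a)^2\hg+2\int_{\rm tube}(q-\bar q)^2\hg .
\]
Consequently,
\[
\int_P(q-\bar q)^2\hg=\int_P(q-q_a)^2\hg+Z_a(q_a-\bar q)^2\le CK^4\int_P|\nabla q|^2\hg+CK\int_{\rm tube}(q-\bar q)^2\hg .
\]
Integrating over $a\le K$ and applying \eqref{eq:tube} completes the proof.
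\end{proof}

\end{document}
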